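# ERROR-CORRECTING CODES AND PRIME POWERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every class of codes that is stable under puncturing and shortening has an asymptotic bound. We determine, assuming no algebraic structure, the classes of $q$-ary codes whose bound stays positive up to the Plotkin point $1-1/q$. If $q$ is not a prime power, the only one is the class of all codes. If $q$ is prime, they are the classes containing all linear codes, for some labelling of the alphabet. For other prime powers the answer is given by partitions of affine spaces. For classes that are also stable under equating two letters, we treat every bound whose endpoint exceeds $1-q^{-1/2}$. The endpoint is then $1-1/\ell$ for an integer $\ell$, and the class contains all codes, or all linear codes, on $\ell$ letters. The proofs show that in these ranges random spoiling produces a matroid on the code words.

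**Contents.**

0. Introduction: structured codes and their bounds
1. Affine classes
2. Random spoiling
3. The matroid of code words
4. Flats: proofs of the main theorems
5. Examples and unsolved problems

## 0. Introduction: structured codes and their bounds

**0.1. Notation.** Fix an alphabet $A$ with $q\ge2$ letters. A *code* is a non-empty set $C\subset A^n$. Its rate is $R(C)=n^{-1}\log_q|C|$, and $\delta(C)$ is its minimum Hamming distance divided by $n$. We write $H_q$ for the $q$-ary entropy function, so that the Gilbert–Varshamov curve is $R=1-H_q(\delta)$.

We use three *spoiling operations*, whenever their result is a code.

- (D) *Deleting:* remove the $i$-th letter of every word.
- (F) *Fixing:* keep the words with $x_i=a$, for a given $a\in A$.
- (E) *Equating:* keep the words with $x_i=x_j$.

Puncturing is (D), and shortening is (F) followed by (D). A class $\mathcal M$ of codes over $A$ is *stable* if it is closed under (D) and (F). It is *strongly stable* if it is also closed under (E). For instance, cosets of linear codes over a field or a ring form a strongly stable class.

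The *asymptotic bound* and the *endpoint* of a stable class are
$$\alpha_{\mathcal M}(\delta)=\limsup_{n\to\infty}\ \max\{R(C)\mid C\in\mathcal M,\ C\subset A^n,\ \delta(C)\ge\delta\},$$
$$\delta^*(\mathcal M)=\sup\{\delta\mid \mathcal M\text{ has codes of unbounded size with }\delta(C)\ge\delta\}.$$
Empty maxima and suprema are $0$.

The bound vanishes for $\delta>\delta^*$ and is positive for $\delta<\delta^*$. Indeed, keeping at most $O(\varepsilon^{-2}\log|C|)$ random coordinates lowers $\delta(C)$ by at most $\varepsilon$, with positive probability. Plotkin's inequality gives $\delta^*\le1-1/q$.

**0.2. The question.** Manin [Man] used spoiling to prove that the asymptotic bound exists as a continuous curve. Manin and Marcolli observed that the argument applies to any class of structured codes that survives spoiling, and raised the comparison between the resulting bounds ([ManMar], 0.4, 1.3 and 2.2). Their basic examples are the bound $\alpha_q$ of all codes and the bound $\alpha_q^{lin}$ of linear codes. Both end at $1-1/q$.

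Which other structures share this property? In particular, can anything replace linearity over an alphabet of six letters? We answer both questions for stable classes.

Let $\mathbf F$ be a finite field. A *coset partition* is a map $\varphi:\mathbf F^r\to A$ whose non-empty fibres are affine subspaces, not necessarily parallel. It is *balanced* if all $q$ fibres have the same size. This forces $q$ to be a power of $|\mathbf F|$. Applying $\varphi$ coordinatewise, put
$$\mathcal A_\varphi=\{\varphi^n(V)\mid n\ge1,\ V\subset(\mathbf F^r)^n\text{ an affine subspace}\}.$$

**0.3. Theorem.** *A stable class $\mathcal M$ has endpoint $1-1/q$ if and only if it is the class of all codes, or contains $\mathcal A_\varphi$ for some balanced coset partition $\varphi$.*

**0.3.1. Corollary.** *Let $\mathcal M$ be stable, with endpoint $1-1/q$.*

*(i) If $q$ is not a prime power, then $\mathcal M$ is the class of all codes.*

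*(ii) If $q$ is prime, then $\mathcal M$ contains all linear codes for some identification of $A$ with $\mathbf F_q$. Hence $\alpha_q^{lin}\le\alpha_{\mathcal M}\le\alpha_q$.*

*(iii) For every $q$, we have $\alpha_{\mathcal M}(\delta)\ge\frac12(1-H_q(\delta))$ when $0<\delta<1-1/q$.*

Part (i) has the following finite form.

**0.3.2. Corollary.** *Suppose that $q$ is not a prime power, and let $C_0$ be any $q$-ary code. There are $\varepsilon>0$ and $N$ such that $C_0$ can be obtained by puncturing and shortening from every code with at least $N$ words and relative distance at least $1-1/q-\varepsilon$.*

For strongly stable classes we can move away from the Plotkin point. The possible endpoints turn out to be discrete in the range we treat.

**0.4. Theorem.** *Let $\mathcal M$ be strongly stable, with $\delta^*(\mathcal M)>1-q^{-1/2}$. Then $\delta^*(\mathcal M)=1-1/\ell$ for an integer $\ell\le q$. Moreover, there is a set $A'\subset A$ of $\ell$ letters for which one of the following holds.*

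*(i) $\mathcal M$ contains all codes over $A'$.*

*(ii) $\ell$ is a prime power, and $\mathcal M$ contains all linear codes for some field structure on $A'$.*

*In both cases $\alpha_{\mathcal M}(\delta)\ge(\log_q\ell)(1-H_\ell(\delta))$ for $0<\delta<\delta^*(\mathcal M)$.*

Thus a strongly stable class over six letters, whose bound extends further than is possible with five letters, contains every code. In Section 5 we show that (E) cannot be omitted, and that the threshold $1-q^{-1/2}$ is sharp when $q$ is the square of a prime power.

**0.5. Earlier work.** Kashyap [Ka] studied classes of binary linear codes closed under puncturing and shortening. Nelson and van Zwam [NeZw] showed that an asymptotically good class of this kind, over any finite field, contains all linear codes over the prime field. Their proof relies on the matroid structure theorem announced in [GeGeWh]. A related girth theorem was proved in [DHKMU] using Haussler's packing lemma [Hau].

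In all these works the field is given in advance, and the matroid lives on the coordinates. The almost affine codes of [SiAs] and [Mat] need no field, but they carry a matroid on the coordinates by definition. Here neither a field nor a matroid is assumed.

**0.6. Plan and scope.** The main new step is in Section 2. We show that after random spoiling, each word either satisfies all the equations of a given set of words, or is as unpredictable from that set as the minimum distance allows. The symmetry argument used there is a form of backwards analysis [Sei].

In Section 3 we deduce that the words form a matroid. In Section 4 we apply a Ramsey theorem of Ge [Ge] to this matroid and convert its flats back into codes.

We do not classify the classes with smaller endpoints. We also do not settle the questions of [ManMar] on the shape or computability of $\alpha_q$ itself.

## 1. Affine classes

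For a coset partition $\varphi:\mathbf F^r\to A$, put
$$\kappa(\varphi)=\sum_{a\in A}\left(\frac{|\varphi^{-1}(a)|}{|\mathbf F|^r}\right)^2.$$
Then $\kappa(\varphi)\ge1/q$, with equality exactly when $\varphi$ is balanced.

**1.1. Proposition.** *The class $\mathcal A_\varphi$ is stable and is not the class of all codes. Its endpoint is at least $1-\kappa(\varphi)$. If $\varphi$ is balanced, its asymptotic bound is at least $\frac12(1-H_q(\delta))$ for $0<\delta<1-1/q$.*

**Proof.** Deleting a letter replaces $V$ by a projection. Fixing a letter intersects $V$ with an affine subspace. So the class is stable. It has only $2^{O(n^2)}$ codes of length $n$, so it does not contain all codes.

Choose an affine map $\mathbf F^k\to(\mathbf F^r)^n$ uniformly at random. Two distinct points have independent uniform images. The distance between the corresponding words is therefore binomial, with parameters $n$ and $1-\kappa(\varphi)$.

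For $0<\delta<1-\kappa(\varphi)$, this distance is less than $\delta n$ with probability at most $e^{-nD}$. Here $D>0$ is the relative entropy of the Bernoulli law of mean $\delta$ with respect to that of mean $1-\kappa(\varphi)$. If $|\mathbf F|^{2k}<e^{nD}$, some choice gives $|\mathbf F|^k$ words at mutual distance at least $\delta n$. The asymptotic bound is thus at least $D/(2\ln q)$. In the balanced case $D=(1-H_q(\delta))\ln q$. ∎

**1.2. Lemma.** *If a finite affine space is partitioned into at most $q$ non-empty affine subspaces, each of them has codimension at most $q-1$.*

**Proof.** Let $Q$ be the order of the field. The codimensions $j_a$ satisfy $\sum Q^{-j_a}=1$. If the largest one, $j$, is positive, it occurs a multiple of $Q$ times. Replace $Q$ of these terms by one term with exponent $j-1$, and repeat. Each replacement reduces the number of terms, and at least $j$ replacements are needed to reach the single term $1$. ∎

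## 2. Random spoiling

**2.1. Predictability.** Let $\mu$ be a probability measure on the coordinates of a code. It is the uniform measure until 2.4.

A non-empty set $S$ of words divides the coordinates into *cells*. Two coordinates $i,j$ lie in the same cell if $z_i=z_j$ for every $z\in S$. We say that $S$ is *unanimous* at $i$ if all its words have the same letter there. For a word $y$, put
$$c(y\mid S)=\sum_{D}\sum_{a\in A}\frac{\mu\{i\in D\mid y_i=a\}^2}{\mu(D)},$$
where $D$ runs over the cells of positive measure. We have $c(y\mid S)\ge1/q$, with equality exactly when the letters of $y$ are equidistributed on each cell.

Let $C$ be a code with $\delta(C)\ge\delta$, and let $\gamma>0$. Call $y\in C$ *predictable from $S$* if
$$c(y\mid S)\ge1-\delta+\gamma.$$
The next lemma is a form of the Johnson bound.

**2.2. Lemma.** *If $|S|\le K$, the number of words of $C$ predictable from $S$ is bounded in terms of $q,K,\gamma$ alone.*

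**Proof.** Represent $y$ by the function $u_y(i,a)=\mathbf 1[y_i=a]$. Use the inner product given by $\mu$ and the counting measure on $A$. Then $\|u_y\|=1$, and $\langle u_y,u_z\rangle\le1-\delta$ for $y\ne z$.

Let $p_y$ be the orthogonal projection of $u_y$ onto the functions that depend only on $a$ and on the cell of $i$. This space has dimension at most $q^{K+1}$, and $\|p_y\|^2=c(y\mid S)$. Cover its unit ball by a bounded number of sets of diameter $\gamma/4$.

Suppose that $l$ predictable words have their projections in one of these sets. Their means $\bar u$ and $\bar p$ satisfy
$$1-\delta+\gamma/2\le\|\bar p\|^2\le\|\bar u\|^2\le1-\delta+1/l.$$
Hence $l\le2/\gamma$. ∎

Now let $F\subset C$, let $\emptyset\ne S\subset F$, and let $y\in F$ be predictable from $S$. We call $(S,y)$ a *defect of $F$* in either of two cases.

- *First kind:* with probability at least $\gamma$, a random coordinate is one at which $S$ is unanimous and $y$ has a different letter.
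- *Second kind:* with probability at least $\gamma$, two independent random coordinates $i,j$ lie in the same cell of $S$ and $y_i\ne y_j$.

**2.3. Proposition.** *Let $M\ge2$, $K=64qM$ and $\gamma>0$. There is $N_0=N_0(q,M,\gamma)$ such that every code $C$ with $|C|\ge N_0$ and $\delta(C)\ge\delta\ge1/4$ has the following subcodes, each with between $M$ and $K$ words:*

*(i) one obtained by operations (F), with no defect of the first kind;*

*(ii) one obtained by operations (E) and (F), with no defect of either kind.*

**Proof.** Put $N=|C|$. For $F\subset C$, let $X(F)$ be the set of words of $C$ that are predictable from some non-empty subset of $F$. By Lemma 2.2 there is $L=L(q,K,\gamma)$ such that $|X(F)|\le L$ whenever $|F|\le K$.

*Step 1: the process.* Fix an integer $k\ge0$. For (i) we take $k=0$.

Choose $x\in C$ uniformly. Independently choose $k$ uniformly random pairs of coordinates $e_1,\dots,e_k$, each regarded as an equation between two letters. Condition on $x$ satisfying all these equations. This event has probability at least $q^{-k}$. Finally choose independent uniform coordinates $i_1,i_2,\dots$. Denote the resulting law by $\mathbf P_k$, and put
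$$F_t=\{y\in C\mid y\text{ satisfies }e_1,\dots,e_k,\text{ and }y_{i_s}=x_{i_s}\text{ for }s\le t\}.$$
Given the equations, the first $t$ coordinates and $F_t$, the word $x$ is uniform in $F_t$.

*Step 2: sizes.* Each word other than $x$ survives a new coordinate with probability at most $3/4$. So $|F_t|-1$ contracts in expectation by a factor $3/4$ at each step. Start at the first time when $|F_t|\le l'$ and apply Markov's inequality. For integers $1\le l<l'$ this gives
$$\sum_t\mathbf P_k(l<|F_t|\le l')\le4l'/l.\tag{2.1}$$

Given $F_t$, the probability that $|F_{t+1}|<M$ is at most $qM/|F_t|$. By (2.1), applied to the ranges $(2^sK,2^{s+1}K]$, the size jumps from above $K$ to below $M$ with probability at most
$$\sum_{s\ge0}\frac{8qM}{2^sK}=\frac14.$$

Put $t_0=\lfloor\frac12\log_qN\rfloor$. The first $t_0$ coordinates divide the words into at most $q^{t_0}$ groups, so
$$\mathbf P_k(|F_{t_0}|\le K)\le q^kKq^{t_0}/N.$$
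For fixed $k$ this tends to $0$ as $N\to\infty$. Also $F_t=\{x\}$ eventually, almost surely. Hence, with probability at least $3/4-o(1)$, some $t\ge t_0$ satisfies $M\le|F_t|\le K$.

*Step 3: defects of the first kind.* Let $B_t$ be the event that $|F_t|\le K$ and $F_t$ has such a defect. On $B_t$, choose a defect $(S,y)$ depending only on $F_t$.

With conditional probability at least $\gamma/K$, we have $x\in S$, and $i_{t+1}$ is a coordinate at which $S$ is unanimous and $y$ differs. Then $S\subset F_{t+1}$, and the following event occurs:

$E_t$: $|F_{t+1}|\le K$, and some $y\in X(F_{t+1})$ agrees with $x$ at $i_1,\dots,i_t$ but not at $i_{t+1}$.

Thus $\mathbf P_k(B_t)\le(K/\gamma)\,\mathbf P_k(E_t)$.

Condition on $x$, on the equations, and on the multiset $\{i_1,\dots,i_{t+1}\}$. This determines $F_{t+1}$ and $X(F_{t+1})$, while the order of the coordinates remains uniform. If a word disagrees with $x$ at exactly one member of the multiset, that member comes last with probability $1/(t+1)$.

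We use this when $|F_{t+1}|>1$. When $F_{t+1}=\{x\}$, we use instead that each word of $X(\{x\})\setminus\{x\}$ survives $t$ coordinates with probability at most $(3/4)^t$. Therefore
$$\mathbf P_k(E_t)\le\frac{L}{t+1}\,\mathbf P_k(1<|F_{t+1}|\le K)+L(3/4)^t.$$
By (2.1),
$$\sum_{t\ge t_0}\mathbf P_k(B_t)\le\frac K\gamma\left(\frac{4KL}{t_0}+4L(3/4)^{t_0}\right)=o(1).$$
Together with Step 2, this proves (i).

*Step 4: defects of the second kind.* Define $B'_t$ in the same way for these defects. To a sample from $\mathbf P_k$ add an independent random equation $e_{k+1}$.

On $B'_t$, with conditional probability at least $\gamma/K$, we have $x\in S$, and $e_{k+1}$ holds on $S$ but fails on $y$. In particular $x$ satisfies $e_{k+1}$. Conditioning on this last event turns the law into $\mathbf P_{k+1}$. Hence
$$\mathbf P_k(B'_t)\le(K/\gamma)\,\mathbf P_{k+1}(E'_t),$$
where, in the process with $k+1$ equations,

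$E'_t$: $|F_t|\le K$, and some $y\in X(F_t)$ agrees with $x$ at $i_1,\dots,i_t$ and violates $e_{k+1}$ but no other equation.

The law $\mathbf P_{k+1}$ and the set $F_t$ are symmetric in the equations. The argument of Step 3 now gives
$$\sum_{t\ge t_0}\mathbf P_k(B'_t)\le\frac K\gamma\left(\frac{4KL}{k+1}+4L(3/4)^{t_0}\right).$$
Choose $k$ so that the first term contributes less than $1/4$, and then take $N$ large. With Steps 2 and 3, this proves (ii). ∎

**2.4. Passing to the limit.** From now on $\delta=\delta^*(\mathcal M)$, and we are in one of two cases.

- **Case I:** $\mathcal M$ is stable and $\delta=1-1/q$. The *admissible equations* are those of the form $x_\omega=a$.
- **Case II:** $\mathcal M$ is strongly stable and $\delta>1-q^{-1/2}$. The admissible equations are $x_\omega=a$ and $x_\omega=x_{\omega'}$.

In both cases $\delta>1/4$. For a code $G\subset A^\Omega$ and a set $S\subset G$, let $\langle S\rangle$ consist of the words of $G$ that satisfy every admissible equation valid on $S$. This is a closure operator, with $\langle\emptyset\rangle=\emptyset$ and $\langle x\rangle=\{x\}$. Call its closed sets *flats*. If $G\in\mathcal M$, every non-empty flat belongs to $\mathcal M$.

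**2.4.1. Proposition.** *There are arbitrarily large codes $G\subset A^\Omega$ in $\mathcal M$, each with a probability measure $\mu$ of full support on $\Omega$, such that*
$$\mu\{\omega\mid y_\omega=z_\omega\}\le1-\delta\quad\text{for distinct }y,z\in G,\tag{2.2}$$
$$c(y\mid S)\le1-\delta\quad\text{for }\emptyset\ne S\subset G,\ y\in G\setminus\langle S\rangle.\tag{2.3}$$

**Proof.** Fix $M$. Take codes $C_\nu\in\mathcal M$ with $|C_\nu|\to\infty$ and $\delta(C_\nu)\ge\delta_\nu\to\delta$. Apply Proposition 2.3, with $\gamma_\nu\to0$ sufficiently slowly. Use part (i) in Case I and part (ii) in Case II.

Along a subsequence the resulting subcodes have a common size $m\ge M$. Number their words. Each coordinate then displays a pattern in $A^m$. Along a further subsequence, the distributions of these patterns converge to a measure $\mu$.

Let $\Omega$ be the support of $\mu$. For large $\nu$, all patterns of $\Omega$ occur. Keep one coordinate for each of them and delete the rest. This gives a code $G\in\mathcal M$ with $m$ words satisfying (2.2).

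The quantity $c(y\mid S)$ is continuous in the distribution of patterns. If it exceeds $1-\delta$ in the limit, then $y$ is predictable from $S$ for all large $\nu$. The probabilities defining the excluded defects are then less than $\gamma_\nu$, so they vanish in the limit. This says that $y\in\langle S\rangle$. ∎

## 3. The matroid of code words

Let $(G,\mu)$ be as in Proposition 2.4.1. We regard its words as $A$-valued random variables on $\Omega$. For matroid terminology see [Ox].

**3.1. Proposition.** *The operator $\langle\,\cdot\,\rangle$ is the closure operator of a simple matroid on $G$.*

**Proof.** We must show that $y\in\langle S,x\rangle\setminus\langle S\rangle$ implies $x\in\langle S,y\rangle$. This is clear for empty $S$, so let $S\ne\emptyset$.

*Case I.* By (2.3), a word outside $\langle S,y\rangle$ takes every letter on every cell of $S\cup\{y\}$. Since $y\notin\langle S\rangle$, there is a cell on which all words of $S$ equal some letter $a$, while $y\ne a$. On that cell $x\ne a$, because $y\in\langle S,x\rangle$. Hence $x\in\langle S,y\rangle$.

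*Case II.* Write $H$ for Shannon entropy, and put $h=-\log(1-\delta)$. Our hypothesis says that $2h>\log q$. By Jensen's inequality and (2.3), for non-empty $T$,
$$H(z\mid T)\ge-\log c(z\mid T)\ge h\qquad\text{if }z\notin\langle T\rangle.\tag{3.1}$$
On the other hand, a word of $\langle T\rangle$ is constant on the cells of $T$, so it is a function of $T$. If $x\notin\langle S,y\rangle$, we get
$$\log q\ge H(x\mid S)=H(y\mid S)+H(x\mid S,y)\ge2h,$$
which is impossible. ∎

Inequality (3.1) also holds in Case I, with the same definition of $h$.

**3.2. Lemma.** *The rank of $G$ is at least $\log_q|G|$, and its lines have at most $q$ points. It has no minor isomorphic to the $b$-point line $U_{2,b}$, where $b=q^{q^2}+1$.*

**Proof.** A coordinate that is non-constant on a flat splits it into at most $q$ flats of smaller rank. So a flat of rank $k\ge1$ has at most $q^{k-1}$ words. This gives the first two assertions.

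A minor $U_{2,b}$ yields flats $S\subset S'$, whose ranks differ by two, with $b$ distinct intermediate flats $S_j=\langle S,y_j\rangle$. Any two of these generate $S'$. Since $b>q$, the flat $S$ is non-empty.

*Case I.* Let $Z(T)$ be the set of coordinates at which $T$ is unanimous. By (2.3),
$$\mu(Z(S_j))=q^{-1}\mu(Z(S)),\qquad\mu(Z(S'))=q^{-2}\mu(Z(S)).$$
These numbers are positive, because $S\ne G$. The sets $Z(S_j)\setminus Z(S')$ are disjoint subsets of $Z(S)\setminus Z(S')$. Hence $b\le q+1$, a contradiction.

*Case II.* On a given cell of $S$, each $y_j$ is a function of $(y_1,y_2)$. There are only $q^{q^2}$ such functions, so two of the words, say $y_i$ and $y_j$, coincide on this cell. But $(y_1,y_2)$ is a function of $S,y_i,y_j$. It therefore takes at most $q$ values on the cell.

This holds for every cell, so $H(y_1,y_2\mid S)\le\log q$. By (3.1) the same entropy is at least $2h$, again a contradiction. ∎

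We can now apply the following result.

**3.3. Theorem** ([Ge]). *For all integers $1\le a\le b$ and $m\ge1$, every simple matroid of sufficiently large rank with no $U_{a,b}$-minor has a flat of rank $m$ that is free, or is isomorphic to a projective or affine geometry over a finite field.*

**3.4. Corollary.** *The codes $G$ have free flats of unbounded rank, or affine flats of unbounded rank over a fixed field $\mathbf F$ with $|\mathbf F|\le q$.*

**Proof.** Since lines have at most $q$ points, any field that occurs has order $Q\le q$. It remains to exclude large projective flats $Y$.

A non-constant coordinate partitions $Y$ into at most $q$ proper subspaces. The largest contains at least a fraction $1/q$ of the points, so its codimension $j$ satisfies $Q^j\le q$. Each of the others is disjoint from it, and so has fewer than $Q^j$ points. The complement of a proper projective subspace contains more than half of all points. Hence $|Y|<2q^2$. ∎

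## 4. Flats: proofs of the main theorems

We first need a generalized Sauer–Shelah lemma; compare [KaMi]. Fix $\ell\ge2$. A *box* consists of a possibly empty set $I$ of positions and an $\ell$-letter set $A_i$ for each $i\in I$. A set $\mathcal H\subset A^m$ *shatters* the box if its projection to $I$ contains $\prod_{i\in I}A_i$.

**4.1. Lemma.** *We have $|\mathcal H|\le\sum(\ell-1)^{m-|I|}$, where the sum runs over the shattered boxes.*

**Proof.** Use induction on $m$, and split $\mathcal H$ according to the last letter. Suppose that a box on the first $m-1$ positions is shattered by exactly $j\ge1$ of the parts. Then $\mathcal H$ shatters this box and $\binom j\ell$ extensions of it to the last position. The induction step follows from $j\le\ell-1+\binom j\ell$. ∎

**4.2. Proposition.** *Suppose that there are free flats of unbounded rank. Then $\mathcal M$ contains all codes over some set $A'$ of $\ell=\lceil1/(1-\delta)\rceil$ letters.*

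**Proof.** Let $Y=\{y_1,\dots,y_m\}$ be a free flat. Let $\mathcal H\subset A^m$ be the set of patterns displayed by its coordinates. By (3.1) and the chain rule,
$$|\mathcal H|\ge(1-\delta)^{-(m-1)}.$$
If the shattered boxes had a bounded number of positions, Lemma 4.1 would bound $|\mathcal H|$ by $(\ell-1)^m$ times a polynomial in $m$. Since $\ell-1<1/(1-\delta)$, this fails for large $m$.

Fix $n$. For large $m$, some shattered box therefore has the same set $A_i=A'$ at $\ell^n$ positions. The corresponding $\ell^n$ words display every pattern over $A'$. We may thus choose $n$ coordinates on which they spell all the words of $(A')^n$.

Every subset of $Y$ is a flat. So every code in $(A')^n$ belongs to $\mathcal M$. One set $A'$ works for infinitely many $n$, and then for all $n$ by (D). ∎

**4.3. Proposition.** *Suppose that there are affine flats of unbounded rank over $\mathbf F$. Then $\mathcal M\supset\mathcal A_\varphi$ for a coset partition $\varphi$ over $\mathbf F$ with $\kappa(\varphi)\le1-\delta$. In Case II the non-empty fibres of $\varphi$ are parallel.*

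**Proof.** Identify an affine flat $Y$ with an affine space over $\mathbf F$. Its non-empty subflats are its affine subspaces. Each coordinate $\omega$ partitions $Y$ into at most $q$ of them.

Let $W(\omega,Y)$ be the annihilator of the intersection of their direction spaces, and let $r(\omega,Y)$ be its dimension. By Lemma 1.2, $r(\omega,Y)\le q^2$. We can write
$$y_\omega=\varphi_\omega(\pi_\omega(y))\qquad(y\in Y),$$
where $\pi_\omega:Y\to\mathbf F^{r(\omega,Y)}$ is a surjective affine map and $\varphi_\omega$ is a coset partition. There are only finitely many possibilities for $\varphi_\omega$.

*Good coordinates.* Call $\omega$ *good on $Y$* if $\kappa(\varphi_\omega)\le1-\delta$. By finiteness there is $\eta\in(0,\delta]$, independent of $Y$, such that every other coordinate has $\kappa(\varphi_\omega)\ge1-\delta+\eta$.

The mean of $\kappa(\varphi_\omega)$ is the probability that two independent random words of $Y$ agree at a random coordinate. By (2.2) it is at most $1-\delta+1/|Y|$. So the good coordinates have measure at least $\eta/2$ when $|Y|\ge2/\eta$.

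*Independent coordinates.* We claim that for every $s$, some affine flat has $s$ good coordinates whose spaces $W(\omega,Y)$ have a direct sum.

Take a maximal family of this kind on $Y$. Suppose that it has fewer than $s$ members, and let $W$ be the sum of its spaces. Then $W$ meets $W(\omega,Y)$ non-trivially for every good $\omega$.

Pass to a coset $Y'\subset Y$ of the annihilator of $W$. Its codimension is at most $sq^2$. We have $r(\omega,Y')\le r(\omega,Y)$ for all $\omega$, with strict inequality if $\omega$ is good on $Y$. So the mean of $r$ drops by at least $\eta/2$.

This can happen at most $2q^2/\eta$ times. Starting with a flat of sufficiently large dimension, we obtain the claim.

*Extracting codes.* By the pigeonhole principle, there is a single $\varphi:\mathbf F^r\to A$, with $\kappa(\varphi)\le1-\delta$, that has the following property. For every $n$, some affine flat $Y$ has $n$ coordinates with $\varphi_\omega=\varphi$ for which the combined map
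$$\pi=(\pi_{\omega_1},\dots,\pi_{\omega_n}):Y\to(\mathbf F^r)^n$$
is surjective.

If $V\subset(\mathbf F^r)^n$ is affine, then $\pi^{-1}(V)$ is a flat. Deleting its other coordinates gives $\varphi^n(V)$. Hence $\mathcal A_\varphi\subset\mathcal M$.

*Case II.* Take $n=|\mathbf F|^{3r}$. Choose $u,v,w\in Y$ so that the triples $(\pi_{\omega_i}u,\pi_{\omega_i}v,\pi_{\omega_i}w)$ run through all of $(\mathbf F^r)^3$. The point $u-v+w$ of $Y$ lies in $\langle u,v,w\rangle$. As a word, it is therefore a function of these three words.

Thus $\varphi(\xi-\xi'+\zeta)$ depends only on $\varphi(\xi),\varphi(\xi'),\varphi(\zeta)$. In particular, if $\varphi(\xi)=\varphi(\xi')$, then
$$\varphi(\xi-\xi'+\zeta)=\varphi(\xi'-\xi'+\zeta)=\varphi(\zeta).$$
Every fibre is thus invariant under the directions of every other fibre, and the fibres are parallel. ∎

**4.4. Proof of Theorem 0.3 and its corollaries.** Suppose that $\delta^*(\mathcal M)=1-1/q$, and apply Corollary 3.4 in Case I. With free flats, Proposition 4.2 gives all codes over $A$. With affine flats, Proposition 4.3 gives $\mathcal A_\varphi\subset\mathcal M$ with $\kappa(\varphi)\le1/q$, so $\varphi$ is balanced.

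The converse, and Corollary 0.3.1(iii), follow from the Gilbert–Varshamov bound and Proposition 1.1.

The fibres of a balanced partition have a common codimension $s$, and $q=|\mathbf F|^s$. This proves 0.3.1(i). If $q$ is prime, then $\mathbf F=\mathbf F_q$ and $s=1$. Disjoint hyperplanes are parallel, so $\varphi$ is a linear functional followed by a bijection $\mathbf F_q\to A$. This proves 0.3.1(ii).

Finally, the codes from which $C_0$ cannot be obtained by (D) and (F) form a stable class that omits $C_0$. If $q$ is not a prime power, its endpoint is less than $1-1/q$.

To use only puncturing and shortening, apply this to $C_0'=(C_0\times\{a\})\cup(A^n\times\{a'\})$, where $C_0\subset A^n$ and $a\ne a'$. This code has no constant coordinate, so every coordinate fixed in obtaining it is also deleted. One more shortening gives $C_0$. This proves Corollary 0.3.2. ∎

**4.5. Proof of Theorem 0.4.** Apply Corollary 3.4 in Case II. With free flats, Proposition 4.2 gives alternative (i), with $\ell\ge1/(1-\delta)$.

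With affine flats, Proposition 4.3 gives a map $\varphi$ that is a linear surjection onto some $\mathbf F^s$, followed by an injection into $A$. Put $\ell=|\mathbf F|^s$. Then $1/\ell=\kappa(\varphi)\le1-\delta$. The class $\mathcal M$ contains all $\mathbf F$-linear subspaces of $(\mathbf F^s)^n$, and so all $\mathbf F_\ell$-linear codes. This is alternative (ii).

In both cases the Gilbert–Varshamov bound on $\ell$ letters gives the stated estimate for $\alpha_{\mathcal M}$. It also gives $\delta\ge1-1/\ell$. Since $\ell\ge1/(1-\delta)$, equality holds. ∎

**4.6. Remark.** Corollary 0.3.1(i) can also be deduced from older results in place of Theorem 3.3.

If $\mathcal M$ omits a code, the free flats have bounded rank by Proposition 4.2. By [NeNo], a simple matroid whose free flats have rank at most $t$, and which has rank $k$, has at least $2^{\lfloor k/t\rfloor}-1$ elements. By [GeKuWh], a minor-closed class that omits some line and has superquadratic growth contains all projective geometries over some field $\mathbf F_Q$.

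Take such a minor of $G$, obtained by contracting a set $S$ and deleting other words. We may assume that $S\ne\emptyset$. At each coordinate of $Z(S)$, the points of the geometry that agree with $S$ form a subspace. By (2.3), these agreement events are pairwise independent on $Z(S)$, each with probability $1/q$. So there are subspaces of large projective spaces over $\mathbf F_Q$ whose densities tend to $1/q$. This forces $q$ to be a power of $Q$.

## 5. Examples and unsolved problems

**5.1. Six letters.** Partition $\mathbf F_2^3$ into two lines and four points. This gives a coset partition with $q=6$ and $\kappa(\varphi)=3/16$. By Proposition 1.1 and Corollary 0.3.1(i),
$$\frac45<\frac{13}{16}\le\delta^*(\mathcal A_\varphi)<\frac56.$$
So a proper stable class over six letters can extend further than any class over five letters. Its endpoint is not of the form $1-1/\ell$. Hence Theorem 0.4 fails without (E).

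**5.2. The threshold.** Let $\ell$ be a prime power, and take $A=\mathbf F_\ell^2$, so that $q=\ell^2$. For a linear code $L\subset\mathbf F_\ell^n$, read
$$(u+L)\times(v+L)$$
as a code of length $n$ over $A$. These codes form a strongly stable class. Their distances are those of the codes $L$, so the endpoint is $1-1/\ell=1-q^{-1/2}$.

Each coordinate of such a code takes either one value or all $q$ values. The class therefore contains no code with two or more words over a set of $\ell$ letters. Thus the strict inequality in Theorem 0.4 is necessary for these $q$.

**5.3. Problem.** *Let $q\ge3$, and let $\mathcal M$ be stable with $\delta^*(\mathcal M)>0$. Must there be a prime $p$ and a non-zero $\mathbf F_p$-space $E$, identified with a subset of $A$, such that $\mathcal M$ contains $L\otimes E$ for every $\mathbf F_p$-linear code $L$?*

**5.4. Problem.** *If $q$ is not a prime power, are the endpoints of all proper stable classes bounded away from $1-1/q$ uniformly? Is $13/16$ the largest one for $q=6$?*

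**5.5. Problem.** *For which prime powers $q$ can the factor $\frac12$ in Corollary 0.3.1(iii) be removed?*

By Corollary 0.3.1(ii), it can be removed when $q$ is prime.
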